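# Weight sharing in local stochastic neural networks characterises amenability

Claude

*Autonomous unpublished manuscript*

A basic reason for using convolutional networks is that equivariance forces weight sharing. Suppose the inputs and outputs of a deterministic network $f$ are signals indexed by a group $G$, and that

$$f(g\cdot x)=g\cdot f(x)\qquad\text{for all } x \text{ and } g\in G. \tag{1}$$

Then $f$ applies the same rule at every position, so nothing is lost by sharing weights from the outset [RSP17; KT18; CC10].

For a network $F(\omega,x)$ that also depends on noise $\omega$, Cornish [Cor; Cor24] asks only that (1) hold in distribution. In other words, the Markov kernel $k$ that sends $x$ to the law of $F(\omega,x)$ should satisfy

$$k(g\cdot x)=g\cdot k(x). \tag{2}$$

The usual way to ensure this is to feed noise with a $G$-invariant law to a network with shared weights, so that

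$$F(g\cdot\omega,g\cdot x)=g\cdot F(\omega,x). \tag{3}$$

We ask whether this recipe also loses nothing. We consider finitely generated groups, finite input and output alphabets, and bounded receptive fields. In this setting we show that every local model satisfying (2) can be rewritten exactly in the form (3) if and only if $G$ is amenable. On every other such group there is a model that cannot be, however large the new receptive field and whichever invariant noise is used. Even on $\mathbb Z^d$, the rewriting may have to sample the global coset that appears in Cornish's symmetrisation procedure.

**Weight sharing vs. equivariance in distribution** When receptive fields are unconstrained, representations of the form (3) have been studied in [BT20; Law+25]. Averaging over an amenable group is a classical way to obtain symmetric objects (see [Orb24]), and it supplies the easy half of our characterisation.

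Several negative results are also known. Some stationary finitely dependent processes are not finite-range functions of i.i.d. noise [BGM93; HL16]. Some symmetric distributions on a triangle network have no symmetric causal model [Wil+25]. Both obstructions disappear once arbitrary invariant noise is allowed, since the output itself can then serve as the noise. There are also causal stochastic maps with no local implementation at all [Arr+11]. Our examples do have local implementations, and yet resist every radius and every noise source. The resulting characterisation is similar in form to the one given by the Garden of Eden theorem [Bar10].

**Local networks** Let $G$ have a finite symmetric generating set $S$. We call the elements of $G$ *sites*, and measure distance by the word length $|u^{-1}v|$. The group acts on signals by $(g\cdot x)_v=x_{g^{-1}v}$.

For finite alphabets $A$ and $B$, a map $f:A^G\to B^G$ has *radius* $R$ if each $f(x)_v$ depends only on the values of $x$ within distance $R$ of $v$. Such a map consists of one finite rule per site. These maps form a compact metrisable space $\mathcal F_R$, on which $G$ acts continuously by $(g\cdot f)(x)=g\cdot f(g^{-1}\cdot x)$.

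A *network* is a random element $F(\omega,\cdot)$ of some $\mathcal F_R$. It *realises* $k$ if $F(\omega,x)$ has law $k(x)$ for every $x$. We distinguish two kinds.

- A network is *local* if $\omega\in[0,1]^G$ is i.i.d. uniform and the rule at each site uses only the noise within a bounded distance. Different sites may use the noise and the input differently. It *shares weights along* a subgroup $H$ if (3) holds for all $g\in H$.
- A network is *intrinsic* if (3) holds for all $g\in G$, for some measure-preserving action on its noise space $\Omega$. Here $\Omega$ is arbitrary, and every site may read all of $\omega$.

A kernel is *local* if some local network realises it. None of these notions depends on $S$. Local kernels are continuous, so those satisfying (2) are morphisms in the category $\mathsf{TopStoch}^G$ of [Cor].

Given a local equivariant $k$, let $\mathcal A_R\subseteq\mathcal F_R$ be the $G$-invariant set of *admissible* maps, meaning those with $f(x)\in\operatorname{supp}k(x)$ for all $x$. Equivalently, $f(x)$ satisfies every relation among finitely many outputs that holds almost surely under $k(x)$. This amounts to countably many conditions, because finitely many outputs depend on only finitely many inputs. Hence any network of radius $R$ that realises $k$ lies in $\mathcal A_R$ almost surely.

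**Hidden positional encodings** Our examples use a positional encoding that has no effect on their output distribution. The permitted encodings form a *shift of finite type* (SFT), that is, a set

$$\Theta=\{\theta\in M^G:\ (\theta_{vw})_{w\in W}\in P\text{ for all }v\in G\},$$

where $M$ and $W\subseteq G$ are finite and $P\subseteq M^W$. We call $\Theta$ *rigid* if any two distinct points of it differ at infinitely many sites. For example, if $H$ has finite index in an infinite group $G$, then $G/H$ becomes a rigid SFT when a coset $c$ is identified with the signal $v\mapsto v^{-1}c$.

We say that a kernel $k$ *hides* a nonempty SFT $\Theta$ if the following hold.

- **(H1)** There is one rule of bounded radius, applied at every site to the triple $(\theta,\omega,x)$, such that the resulting local network $F_\theta$ realises $k$ for every $\theta\in\Theta$.
- **(H2)** For every large $R$ there is a continuous equivariant map $E:\mathcal A_R\to\Theta$. It takes equal values on maps that differ at finitely many sites, and it satisfies $E(F_\theta(\omega,\cdot))=\theta$ almost surely.

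Condition (H1) gives $F_{g\cdot\theta}(g\cdot\omega,g\cdot x)=g\cdot F_\theta(\omega,x)$, so $k$ is local and equivariant. Condition (H2) says that every implementation of $k$ nevertheless contains an encoding from $\Theta$.

**Theoretical results** Throughout, groups are finitely generated and all alphabets are finite.

**Theorem 1.** *Every local equivariant kernel on $G$ is realised by an intrinsic network if and only if $G$ is amenable.*

We deduce this from a description of what can be hidden.

**Theorem 2.**

*(a) If $G$ is nonamenable, then a nonempty SFT is hidden by some kernel if and only if it is rigid. Moreover, every SFT on $G$ is the image of a rigid one under a continuous equivariant map.*

*(b) If $G=\mathbb Z^d$ with $d\ge2$, then every nonempty SFT that is fixed pointwise by a nonzero translation is hidden by some kernel. For every $d\ge1$, so is $\mathbb Z^d/H$ whenever $H$ has finite index.*

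The hidden SFT determines which forms of weight sharing are available.

**Proposition 3.** *Suppose $k$ hides $\Theta$.*

*(a) Some local network that shares weights along $H$ realises $k$ if and only if $H$ fixes a point of $\Theta$.*

*(b) If an intrinsic network with noise space $\Omega$ realises $k$, then there is a measurable equivariant map $\gamma:\Omega\to\Theta$, defined almost everywhere. Conversely, given such a $\gamma$, an intrinsic network with noise space $\Omega\times[0,1]^G$ realises $k$.*

*Proof.* If $F$ realises $k$, put $\gamma(\omega)=E(F(\omega,\cdot))$. This commutes with each $g$ for which (3) holds. Conversely, $F_{\gamma(\omega)}(\omega',x)$ is intrinsic and realises $k$. This proves (b).

If $F$ is local, then resampling finitely many noise variables changes finitely many rules, and so leaves $\gamma$ unchanged almost surely. Thus $\gamma$ is independent of every finite set of noise variables, and is almost surely constant. If $F$ shares weights along $H$, then $H$ fixes this constant. Conversely, if $H$ fixes $\theta$, then $F_\theta$ shares weights along $H$. ∎

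To prove Theorem 2, we make the sites certify that they hold a point of $\Theta$ without revealing which one. This idea comes from multi-prover zero-knowledge proofs [Ben+88], and our certificate adapts the shuffled tables of [BCC88] and the additively split commitments used in [Kil92]. The input then draws long wires that carry the certificate beyond any given receptive field, as in the lower bound for shallow circuits in [BGK18]. The main difficulty is that the wires themselves break the symmetry, so a network might choose its encoding after seeing them. Rigidity will rule this out.

**Certifying an encoding** Give $M$ the structure of an abelian group, enumerate $P$ as $(p_j)_{j\in\mathbb Z/|P|}$, and let $n=2|W|+3$. A *splitting* of an element of a finite abelian group is a uniformly random $n$-tuple with that sum.

Fix $\theta\in\Theta$. Independently at each site $v$, sample a splitting $s_v$ of $\theta_v$ and a uniform $r_v\in\mathbb Z/|P|$. Then, for each $j$, sample an independent splitting $L_v(j,\cdot)$ of $p_{j+r_v}$. Define $J_v$ and $D_v$ by

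$$p_{J_v+r_v}=(\theta_{vw})_{w\in W},\qquad D_v(i)=L_v(J_v,i)-(s_{vw}(i))_{w\in W}.$$

The site stores three *tables*, each with entries indexed by $i\in\{1,\dots,n\}$:

$$T^1_v(i)=s_v(i),\qquad T^2_v(i)=L_v(\cdot,i),\qquad T^3_v(i)=\begin{cases}L_v & i=1,\\ (J_v,D_v)& i\ge2.\end{cases}$$

Writing $L=T_v^3(1)$ and $(J,D)=T^3_v(2)$, these satisfy, for every $i$,

$$T^2_v(i)=L(\cdot,i),\qquad \sum_{i'}L(j,i')\in P\ \text{ for all } j, \tag{4}$$

$$T^2_v(i)_J=D(i)+(T^1_{vw}(i))_{w\in W},\qquad \sum_{i'}D(i')=0. \tag{5}$$

We call the $|W|+2$ tables that appear here the *test at $v$*. For fixed $i$, each of (4) and (5) involves at most one entry of each table.

**Lemma 4.**

*(a) Any tables that satisfy (4) and (5) at $v$ for all $i$ also satisfy $\big(\sum_iT^1_{vw}(i)\big)_{w\in W}\in P$.*

*(b) Select at most one entry from each of the random tables above. The joint law of the selected entries does not depend on $\theta$.*

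*Proof.* For (a), sum (5) over $i$. By (4), the left side becomes $\sum_iL(J,i)\in P$.

For (b), call $s_u(i)$ *exposed* if $T^1_u(i)$ is selected, or if $T^2_v(i)$ is selected for some $v$ with $u\in vW$. Condition on all the $s_u$, which makes the tables at different sites independent.

If the selection at $v$ does not include $(J_v,D_v)$, then the selected entries of $T^2_v$ and $T^3_v$ are functions of $L_v$. Their law involves neither $\theta$ nor $s$. Otherwise, $J_v$ is uniform, and $D_v$ is an independent splitting of zero. If $T^2_v(i)$ is also selected, then its components $L_v(j,i)$ with $j\ne J_v$ are independent and uniform given $(J_v,D_v)$. Its remaining component is $D_v(i)+(s_{vw}(i))_{w\in W}$.

The conditional law of the selection is therefore a function of the exposed coordinates alone. Each $s_u$ has at most $|W|+1<n$ of these, so they are independent and uniform for every $\theta$. ∎

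**Constructing the kernel** Encode all table entries in one finite cyclic group $C$, so that a table is an element of $C^n$. Each site has two kinds of *nodes*. Its three *sources* hold its three tables. Its $\max(6,|W|+2)$ *relays* hold independent uniform elements of $C^n$.

The input symbol at a site gives each of its nodes one of three instructions, and the output symbol lists their responses.

- *Do nothing.* The node outputs zero.
- *Answer question $i$.* The node outputs entry $i$ of its contents.
- *Point to a relay within distance one*, specified by relative position. If no other node points to that relay, the pointer is a *link*, and the node outputs the relay's contents minus its own. Otherwise it outputs zero.

This defines $F_\theta$, with finite alphabets and the same rule at every site.

Each relay has at most one incoming link and each source has none, so the links form disjoint paths and cycles. The outputs of a component without a source do not involve $\theta$. Along a path that starts at a source with table $T$, the link outputs are i.i.d. uniform and independent of all the tables. If this path ends in a question $i$, we call it a *wire*. Its *reading* is the answer minus the sum of the $i$th entries of its link outputs, and this equals $T(i)$.

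The output law therefore depends on $\theta$ only through the joint law of at most one entry per table. By Lemma 4(b), all the $F_\theta$ realise the same kernel $k$. This proves (H1).

**Nonamenable groups** Suppose $G$ is nonamenable. By Kesten's theorem [Kes59], the simple random walk operator on $\ell^2(G)$ has norm less than one. Taking a power of it gives a list $g_1,\dots,g_m\in G$, possibly with repetitions, such that

$$\sum_{j=1}^m|Ug_j\cap U'|<\frac m2\sqrt{|U|\,|U'|}\qquad\text{for all finite nonempty }U,U'\subseteq G. \tag{6}$$

We enlarge $S$ to contain these elements before constructing $k$.

The next lemma uses an expander code [SS96] with one extra symbol at each vertex, as in holographic codes [Pas+15].

**Lemma 5.** *Every SFT $\Theta_0$ on $G$ is the image of a rigid SFT under a continuous equivariant map.*

*Proof.* By (6) with $U'=U$, every finite nonempty $U$ contains a site $v$ with

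$$\#\{j:vg_j\in U\}+\#\{j:vg_j^{-1}\in U\}<m. \tag{7}$$

Embed the alphabet of $\Theta_0$ in a finite field that has distinct nonzero elements $a_1,\dots,a_m,b_1,\dots,b_m$. Let $\Theta$ consist of the families $(q_v)_{v\in G}$ of polynomials of degree less than $m$ such that

$$(q_v(0))_{v\in G}\in\Theta_0,\qquad q_v(a_j)=q_{vg_j}(b_j)\quad\text{for all }v,j.$$

This is an SFT. Suppose two of its points differ on a finite nonempty set $U$. At a site satisfying (7), their difference is a nonzero polynomial with more than $m$ roots, which is impossible. So $\Theta$ is rigid.

It remains to show that evaluation at zero maps onto $\Theta_0$. Fix the values $q_v(0)$. By compactness, it suffices to solve the equations whose two sites both lie in a given finite set $U$. Choose $v$ as in (7), and solve those on $U\setminus\{v\}$ by induction. The remaining equations prescribe $q_v$ at fewer than $m$ nonzero points, where for $g_j=e$ we prescribe the value zero at both $a_j$ and $b_j$. Together with $q_v(0)$ these are at most $m$ conditions, which interpolation satisfies. ∎

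**Lemma 6.** *Each site $v$ can be given two distinct children in $vS$ so that no site has two parents and there are no directed cycles.*

*Proof.* Taking $U'=US$ in (6) gives $|US|>4|U|$. Hall's marriage theorem for locally finite graphs then gives each site three children, with no child shared. Directed cycles are disjoint because parents are unique. At each site on a cycle, discard the child on that cycle. At every other site, discard any one child. ∎

*Proof of Theorem 2(a).* The second claim is Lemma 5. Rigidity is necessary because if $\theta$ and $\theta'$ differ at finitely many sites, then so do $F_\theta(\omega,\cdot)$ and $F_{\theta'}(\omega,\cdot)$, and (H2) gives $\theta=\theta'$.

Now let $\Theta$ be rigid, let $k$ be the kernel constructed above, and let $f\in\mathcal A_R$. We construct $E(f)$ in four steps.

*Step 1: reading an encoding from a layout.* A *layout* $\rho$ assigns a finite wire to every source, with no node used twice. We identify it with the input that draws these wires, asks question 1 at each end, and leaves the other nodes idle. For a source $c$, let $\hat T_c(i)$ be the reading of its wire under $f$ when the question on that wire alone is changed to $i$. By admissibility, this is a possible value of the corresponding table entry. Put

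$$\theta(f,\rho)_u=\sum_i\hat T^1_u(i).$$

This satisfies $\theta(g\cdot f,g\cdot\rho)=g\cdot\theta(f,\rho)$.

Call two distinct sources *partners* if they belong to a common test. Call $\rho$ *separated* if the end of every wire is at distance greater than $R$ from the whole wire of each partner. In that case we may change the questions on all the wires of a test at once, and each reading will be the same as if only its own question had changed. By admissibility, the tables $\hat T$ satisfy (4) and (5). Lemma 4(a) then gives $\theta(f,\rho)\in\Theta$.

*Step 2: changing the layout.* At each site, set aside two disjoint *layers* of three relays each. Suppose $\rho$ uses only layer 1 and $\rho'$ uses only layer 2. Choosing one of the two available wires for each source always gives a layout. Call $\rho$ and $\rho'$ *compatible* if all these mixtures are separated. We claim that then

$$\theta(f,\rho)=\theta(f,\rho')\in\Theta. \tag{8}$$

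Enumerate the sources, and let $\rho_j$ use $\rho'$ for the first $j$ of them and $\rho$ for the rest. The inputs $\rho_j$ and $\rho_{j+1}$ differ at finitely many sites. Each site has finitely many nodes, so only finitely many wires pass within distance $R$ of these sites. Hence $\theta(f,\rho_j)$ and $\theta(f,\rho_{j+1})$ are points of $\Theta$ that differ at finitely many sites. By rigidity they are equal.

Now fix a source. For large $j$, its wire in $\rho_j$ is its wire in $\rho'$, and the two inputs agree within distance $R$ of that wire. So $\theta(f,\rho_j)$ converges to $\theta(f,\rho')$, which proves (8).

*Step 3: random layouts.* Fix the forest of Lemma 6 and a layer $a\in\{1,2\}$. Independently at each site, choose a uniform bijection from its three sources and three relays in layer $a$ to the six relays in layer $a$ at its two children. Following these bijections from the sources gives paths that share no nodes and never revisit a site. Stop the path of a source at $v$ after $\ell+\kappa|v|$ links. Here $\kappa$ is an integer with $(3/5)^\kappa|S|<1$, and $\ell$ is chosen below. Let $\mu_a$ be the law of this layout.

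Let $g\in S\cup\{e\}$, and draw $\rho\sim g\cdot\mu_1$ and $\rho'\sim\mu_2$ independently. Take a source $c$ at $v$ and a partner $c'$, and choose a wire for each from either layout. Condition on the wire of $c'$. This fixes at most one value of each bijection and leaves the bijections independent. So at every step, the wire of $c$ moves to any given child with probability at most $3/5$.

A descending path in the forest is determined by its start and end. The wire of $c$ therefore ends at any given site with conditional probability at most $(3/5)^{\ell+\kappa(|v|-1)}$. Partners are boundedly many and lie at bounded distance from $v$. In particular, only $O(\ell+|v|)$ sites lie within distance $R$ of the wire of $c'$. A union bound gives

$$\mathbb P(\rho,\rho'\text{ are not compatible})\le C_0\sum_{r\ge0}|S|^r(\ell+r)(3/5)^{\ell+\kappa r},$$

where $C_0$ does not depend on $\ell$, $g$ or $f$. Fix $\ell$ large enough that this is at most $1/10$.

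*Step 4: removing the layout.* By (8), the independent variables $\theta(f,\rho)$ and $\theta(f,\rho')$ are equal and lie in $\Theta$ with probability at least $9/10$. That is,

$$\sum_{\theta\in\Theta}\mathbb P(\theta(f,\rho)=\theta)\,\mathbb P(\theta(f,\rho')=\theta)\ge\frac9{10}.$$

So $\theta(f,\rho')$ has an atom in $\Theta$ of mass at least $9/10$, and we define $E(f)$ to be this atom. For every $g\in S\cup\{e\}$ we obtain

$$\mathbb P_{\rho\sim g\cdot\mu_1}\big(\theta(f,\rho)=E(f)\big)\ge\frac8{10}. \tag{9}$$

Apply (9) to the pairs $(f,e)$ and $(g\cdot f,g)$. For $\rho\sim\mu_1$, the variable $\theta(g\cdot f,g\cdot\rho)$ equals each of $g\cdot E(f)$ and $E(g\cdot f)$ with probability at least $8/10$. These points therefore coincide, and since $S$ generates $G$, the map $E$ is equivariant.

The symbol $E(f)_u$ is the majority value of $\theta(f,\rho')_u$, which involves the rules of $f$ only in a fixed finite set. So $E$ is continuous. If two admissible maps differ at finitely many sites, then by rigidity they give the same point for every separated layout, and hence the same value of $E$. Finally, the readings of $F_\theta$ are its true table entries, so $E$ returns $\theta$ on it. ∎

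*Proof of Theorem 1.* Let $G$ be amenable, and let $k$ be equivariant and realised with radius $R$. The laws on $\mathcal F_R$ that realise $k$ form a nonempty compact convex set, which $G$ preserves. By the fixed point property of amenable groups, one of these laws is $G$-invariant. Taking $\Omega=\mathcal F_R$ with this law and $F(f,x)=f(x)$ gives an intrinsic realisation.

Let $G$ be nonamenable. Let $\Theta_0\subseteq(S^2)^G$ consist of those $\theta$ for which the sites $v\theta_v(b)$, with $v\in G$ and $b\in\{1,2\}$, are all distinct. This is an SFT, and it is nonempty by Lemma 6. A standard count shows that it has no invariant probability measure. Under such a measure, the expected number of pairs $(v,b)$ with $v\theta_v(b)=e$ would be

$$\sum_{b}\sum_{s\in S}\mathbb P(\theta_{s^{-1}}(b)=s)=\sum_b\sum_{s\in S}\mathbb P(\theta_e(b)=s)=2,$$

whereas there is never more than one such pair.

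By Theorem 2(a), some kernel $k$ hides a rigid SFT $\Theta$ that maps onto $\Theta_0$. By Proposition 3(b), an intrinsic realisation of $k$ would give an invariant probability measure on $\Theta$, and hence on $\Theta_0$. So none exists. ∎

**Translation groups** On $\mathbb Z^d$ there is no room to give every source a long wire. We instead use the period of $\Theta$ to compare distant sites.

*Proof of Theorem 2(b).* Use the standard generators. Let $d\ge2$, and let $z\ne0$ fix every point of $\Theta$. We may describe $\Theta$ as the set of $z$-periodic signals whose $W$-patterns lie in $P$, where $W$ meets each line $u+\mathbb Zz$ at most once.

*Step 1: modifying the kernel.* Add one bit to the input alphabet. When this bit is set at $u$, we say that $u$ is *tied* to $u+z$, and $u$ also outputs $s_{u+z}-s_u$. The entries of this output sum to zero. Ties divide each line into *runs*, and a site tied in both directions is *interior*. The source $T^1_u$ now holds zero if $u$ is interior. The sources $T^2_v$ and $T^3_v$ hold zero if $v+W$ contains an interior site.

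By the proof of Lemma 4(b), the output law depends on $\theta$ only through the joint law of the tie outputs and the exposed coordinates. Only the ends of a run have exposed coordinates. Since $2(|W|+1)<n$, each run has an index $i$ that is exposed nowhere on it.

Given $\theta'\in\Theta$, add $\theta'_u-\theta_u$ to $s_u(i)$ throughout each run. This difference is constant on the run, so the tie outputs and exposed coordinates are unchanged. The splittings of $\theta$ become splittings of $\theta'$. Hence (H1) still holds.

*Step 2: reading one line.* Let $f\in\mathcal A_R$ and $K=R+1$. Consider the input with a single nontrivial run, from $u$ to $u'=u+Nz$ with $N\ge3K$. Ask question $i$ directly at the sources $T^1_u$ and $T^1_{u'}$, and leave all other nodes idle.

Let $\alpha_i(u)$ be the answer at $u$ plus the $i$th entries of the first $K$ tie outputs. Let $\beta_i(u')$ be the answer at $u'$ minus the $i$th entries of the last $K$ tie outputs. Since $f$ has radius $R$, neither quantity depends on where the other end of the run lies.

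By admissibility, $\beta_i(u')-\alpha_i(u)$ is the sum of the $i$th entries of the remaining tie outputs. Those outputs are too far from the ends to depend on the question, and the entries of each sum to zero. Writing $\alpha=\sum_i\alpha_i$ and $\beta=\sum_i\beta_i$, we obtain

$$\alpha(u)=\beta(u+Nz)\qquad\text{for all }N\ge3K. \tag{10}$$

So $\alpha$ and $\beta$ take one common value on each line. Define $E(f)_u=\alpha(u)$. This is continuous and equivariant in $f$, and it returns $\theta$ on $F_\theta$. It is unaffected by finitely many changes to $f$, since it can be computed arbitrarily far along the line.

*Step 3: checking the patterns.* Fix $v$. Start an infinite run in direction $z$ at each site of $v+W$. These runs lie on different lines, so no site of $v+W$ is interior.

Give each source in the test at $v$ a wire, using a different relay index for each. Since $d\ge2$, these wires can follow directions that are pairwise nonparallel and not parallel to $z$. If they are long enough, each ends at distance greater than $R$ from the other wires and from all the runs. As in Step 1 of the previous proof, their readings define tables $\hat T$ with

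$$\Big(\sum_i\hat T^1_{v+w}(i)\Big)_{w\in W}\in P.$$

Now fix $u\in v+W$. Cut off the other runs far from the wires, and cut off the run of $u$ much farther away, at a site $u'$. The readings are unchanged. Ask question $i$ on the wire of $T^1_u$ and directly at $T^1_{u'}$. Near $u'$, this input agrees with that of Step 2.

By admissibility, $\beta_i(u')-\hat T^1_u(i)$ is the sum of the $i$th entries of all but the last $K$ tie outputs on this run. Those outputs again do not depend on the question, and the entries of each sum to zero. Hence $\sum_i\hat T^1_u(i)=\beta(u')=E(f)_u$. This shows that $E(f)\in\Theta$.

The SFT $\mathbb Z^d/H$ is fixed pointwise by $H$, so it is covered when $d\ge2$. For $d=1$ it consists of the signals in $(\mathbb Z/p)^{\mathbb Z}$ with $\theta_{u+1}=\theta_u+1$. In this case keep only the tables $T^1$ and take $z=1$. Step 1 applies because $\theta'-\theta$ is constant. Each tie output now sums to one, so (10) becomes $\beta(u+N)=\alpha(u)+N-2K$. Thus $E(f)_u=\alpha(u)-K$ defines a point of $\Theta$ and satisfies (H2). ∎

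**Applications** First let $G=\mathbb Z^d$ and $H=p\mathbb Z^d$ with $p\ge2$, and hide $G/H$. We obtain a network of stride $p$ whose distribution is exactly equivariant under all translations. By Proposition 3(b), the noise of any intrinsic realisation determines an $H$-invariant coset that is uniform on $G/H$. So no convolutional network of stride one with i.i.d. noise, or with any mixing noise, has the same kernel.

Stochastic symmetrisation along $H\to G$ [Cor; Cor24] samples a coset $gH$ and conjugates an $H$-equivariant backbone by $g$. With a uniform coset, this is the converse construction in Proposition 3(b). For this kernel, every intrinsic implementation must make that global draw.

In three dimensions, weight sharing can fail altogether.

**Corollary 7.** *On $\mathbb Z^3$ there is a local equivariant kernel none of whose local realisations shares weights along a nontrivial subgroup. There is also one whose finite-dimensional probabilities are computable, but which no local network with finite-valued noise and a computable list of rules realises.*

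*Proof.* Some nonempty SFT on $\mathbb Z^2$ has no point with a nonzero period [Ber66]. Extend it to $\mathbb Z^3$ by making it constant along the third axis, and separately along the first axis. Hide both extensions using Theorem 2(b), and run the two kernels side by side. By Proposition 3(a), a subgroup along which weights are shared lies in both axes, and so is trivial.

Some nonempty SFT on $\mathbb Z^2$ has no computable point [Mye74]. Extend it along the third axis and hide it. The proof of (H1) describes the output law without using a point of $\Theta$, so its probabilities are computable. Suppose a computable network realised it, with each noise value having positive probability. Fixing the first noise value at every site would give a computable admissible $f$. Then $E(f)=\alpha$ would be a computable point of $\Theta$. ∎

**Scope** Our results concern exact realisation with a uniformly bounded receptive field. The negative results use only admissibility, so they also apply to networks that almost surely stay within the support of $k$ without matching its probabilities. They do not exclude approximation by weight-shared networks of growing radius, and they do not cover continuous groups. We have not determined all the SFTs that can be hidden on $\mathbb Z^d$.

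## References

[Arr+11] Pablo Arrighi et al. "Applying Causality Principles to the Axiomatization of Probabilistic Cellular Automata". In: *Computability in Europe*. 2011.

[Bar10] Laurent Bartholdi. "Gardens of Eden and amenability on cellular automata". In: *Journal of the European Mathematical Society* 12 (2010).

[BCC88] Gilles Brassard, David Chaum, and Claude Crépeau. "Minimum disclosure proofs of knowledge". In: *Journal of Computer and System Sciences* 37 (1988).

[Ben+88] Michael Ben-Or et al. "Multi-prover interactive proofs: how to remove intractability assumptions". In: *ACM Symposium on Theory of Computing*. 1988.

[Ber66] Robert Berger. *The undecidability of the domino problem*. Memoirs of the American Mathematical Society 66, 1966.

[BGK18] Sergey Bravyi, David Gosset, and Robert König. "Quantum advantage with shallow circuits". In: *Science* 362 (2018).

[BGM93] Robert M. Burton, Marc Goulet, and Ronald Meester. "On 1-dependent processes and k-block factors". In: *Annals of Probability* 21.4 (1993).

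[BT20] Benjamin Bloem-Reddy and Yee Whye Teh. "Probabilistic symmetries and invariant neural networks". In: *Journal of Machine Learning Research* 21 (2020).

[CC10] Tullio Ceccherini-Silberstein and Michel Coornaert. *Cellular Automata and Groups*. Springer, 2010.

[Cor] Rob Cornish. "Equivariant stochastic neural networks in Markov categories". Extended abstract.

[Cor24] Rob Cornish. "Stochastic Neural Network Symmetrisation in Markov Categories". 2024. arXiv:2406.11814.

[HL16] Alexander E. Holroyd and Thomas M. Liggett. "Finitely dependent coloring". In: *Forum of Mathematics, Pi* 4 (2016), e9.

[Kes59] Harry Kesten. "Full Banach mean values on countable groups". In: *Mathematica Scandinavica* 7 (1959).

[Kil92] Joe Kilian. "A note on efficient zero-knowledge proofs and arguments". In: *ACM Symposium on Theory of Computing*. 1992.

[KT18] Risi Kondor and Shubhendu Trivedi. "On the Generalization of Equivariance and Convolution in Neural Networks to the Action of Compact Groups". In: *International Conference on Machine Learning*. 2018.

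[Law+25] Hannah Lawrence et al. "Improving Equivariant Networks with Probabilistic Symmetry Breaking". 2025. arXiv:2503.21985.

[Mye74] Dale Myers. "Nonrecursive tilings of the plane. II". In: *Journal of Symbolic Logic* 39 (1974).

[Orb24] Peter Orbanz. "Global optimality under amenable symmetry constraints". 2024. arXiv:2402.07613.

[Pas+15] Fernando Pastawski et al. "Holographic quantum error-correcting codes: toy models for the bulk/boundary correspondence". In: *Journal of High Energy Physics* 2015.6 (2015), 149.

[RSP17] Siamak Ravanbakhsh, Jeff Schneider, and Barnabás Póczos. "Equivariance Through Parameter-Sharing". In: *International Conference on Machine Learning*. 2017.

[SS96] Michael Sipser and Daniel A. Spielman. "Expander codes". In: *IEEE Transactions on Information Theory* 42 (1996).

[Wil+25] Christian William et al. "Symmetric observations without symmetric causal explanations". 2025. arXiv:2502.14950.
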